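# Lower Bounds for Computing Barycentric Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

A *barycentric spanner* of a set $S\subseteq\mathbb R^d$ is a basis, contained in $S$, in which every point of $S$ has coordinates in $[-1,1]$. Awerbuch and Kleinberg achieved the coordinate bound $1+\varepsilon$ using $O(\varepsilon^{-1}d^2\log d)$ calls to a linear optimization oracle, and asked whether an exact spanner can be computed in polynomial time. We answer this question negatively. For large $d$ and $2^{-d/30}\le\varepsilon\le1/d$, every randomized algorithm needs $\Omega(\varepsilon^{-1}d^2/\log^6(d/\varepsilon))$ calls on some finite set. Their algorithm is therefore optimal in this range up to a power of $\log(d/\varepsilon)$, and exact spanners require $2^{\Omega(d)}$ calls.

We also show that three natural restrictions do not remove the difficulty. For subsets of $\{0,1\}^d$, exact spanners require $2^{d^{\Omega(1)}}$ calls. For an explicit list of zero-one vectors, the problem is PLS-complete. For centrally symmetric convex polytopes with $\ell$-bit vertices, it requires $2^{\Omega(\ell)}$ calls in every fixed dimension $d\ge3$.

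## 1 Introduction

A learner who measures a linear cost function on a basis can estimate it everywhere by interpolation. The accuracy of the estimate depends on the size of the interpolation coefficients. Awerbuch and Kleinberg [3] introduced barycentric spanners to control these coefficients in online linear optimization and routing. A basis of maximum determinant is always a spanner. Their algorithm approximates one by exchanging basis vectors for as long as some exchange multiplies the determinant by more than $1+\varepsilon$.

Its oracle complexity is the product of two costs.

**The number of exchanges:** The analysis allows $O(\varepsilon^{-1}d\log d)$ exchanges, and gives no bound when $\varepsilon=0$.

**The search for an exchange:** Finding an improvement takes up to $2d$ calls, because each basis vector is tested separately.

Either cost might be an artifact of local search. A different method could conceivably depend on $\log(1/\varepsilon)$, as the ellipsoid method does, or test many basis vectors in one call. We construct sets on which, for small $\varepsilon$, every algorithm pays essentially the product of the two costs.

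### 1.1 Problem formulation

- The input is a compact set $S$ spanning $\mathbb R^d$.
- A *$C$-spanner* is an invertible matrix $X=(x_1,\dots,x_d)$ with columns in $S$ such that the rows $y_1,\dots,y_d$ of $X^{-1}$ satisfy $|y_i(x)|\le C$ for all $x\in S$. It is *exact* if $C=1$. By Cramer's rule, $|y_i(x)|$ is the factor by which $|\det X|$ changes when $x$ replaces $x_i$.
- An *oracle* receives $c\in\mathbb R^d$ and returns a point of $S$ maximizing $c\cdot x$.
- An *algorithm* must output a spanner with probability at least $2/3$, for every set in the class under consideration and every oracle for that set. We count its worst-case number of calls. It may use unlimited computation, and may output points that the oracle never returned.

Each oracle lower bound below uses a distribution on inputs, so it suffices to prove it for deterministic algorithms. Logarithms have base two.

### 1.2 Our contributions

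1. **A nearly tight oracle bound** (Theorem 2.1). For large $d$ and $2^{-d/30}\le\varepsilon\le1/\log^4d$, finding a $(1+\varepsilon)$-spanner of a finite set takes
$$\Omega\left(\frac{d\,\min\{d,1/\varepsilon\}}{\varepsilon\log^6(d/\varepsilon)}\right)$$
calls. When also $\varepsilon\le1/d$, this matches Proposition 2.5 of [3] within a factor $O(\log^7(d/\varepsilon))$. The factor is polylogarithmic in $d$ for polynomially small $\varepsilon$. Taking $\varepsilon$ exponentially small settles the question in Section 2.2 of [3].

2. **Zero-one sets** (Theorems 3.2 and 3.3). Exact spanners of subsets of $\{0,1\}^d$ take $2^{d^{\Omega(1)}}$ calls. If the set is listed explicitly, finding one is PLS-complete.

3. **Convex sets** (Theorem 4.1). In every fixed dimension $d\ge3$, finding a $(1+\varepsilon)$-spanner of a centrally symmetric polytope with vertices in $\varepsilon\mathbb Z^d$ takes $\Omega(\varepsilon^{-1/100})$ calls as $\varepsilon\to0$. The output may use any points of the polytope.

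We do not determine the complexity for constant $\varepsilon$, which suffices for the regret bounds of [3]. Nor do we determine the best exponent in the third result.

### 1.3 Comparison with existing work

For explicit matrices, Knuth [14] gave an exchange algorithm with running time polynomial in the input size and $1/\varepsilon$. In numerical linear algebra, exact spanners are called *dominant* or *locally maximum volume* submatrices [6, 7, 15]. The polynomial bounds in that literature also require a tolerance greater than one. Maximizing the determinant globally is NP-hard [13], but this says nothing about the difficulty of finding a local maximum.

Volumetric spanners [4, 10] obtain Euclidean coefficient bounds by allowing more than $d$ points. Lower bounds for linear optimization oracles, such as [8], concern minimizing a convex objective. We know of no earlier superlinear oracle lower bound for barycentric spanners, or hardness result for exact ones.

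Hiding a long improving path is a classical technique for local search, due to Aldous [2]; see also Aaronson [1]. Two further difficulties arise here: the objective must be a determinant, and each query optimizes over the whole set. Our PLS-hardness proof starts from the theorem of Schäffer and Yannakakis [16] on local max-cut.

For symmetric convex bodies, exact spanners are *Auerbach bases*. Weber and Wojciechowski [18] used critical point theory to show that every such body has many of them. We adopt that viewpoint, and must hide all the bases at once. The use of thin tubes for hiding solutions comes from lower bounds for fixed points and stationary points [5, 11, 17].

## 2 The oracle lower bound

### 2.1 Overview of construction

**Theorem 2.1.** *Let $d$ be sufficiently large and $2^{-d/30}\le\varepsilon\le1/\log^4d$. Every algorithm that finds $(1+\varepsilon)$-spanners of finite subsets of $\mathbb R^d$ makes $\Omega\big(\varepsilon^{-1}d\min\{d,1/\varepsilon\}/\log^6(d/\varepsilon)\big)$ calls.*

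Our set consists of one cluster of points near each unit vector. A spanner must choose one point from each cluster. We may therefore regard the clusters as players, and a spanner as an approximate equilibrium.

Some players act as bits of memory. The others force this memory to advance through a sequence of roughly $d/\varepsilon$ secret words. *Keepers* record the progress made so far, and *couriers* write the next word. Only one courier can perform a given step, and it is hidden among roughly $\min\{d,1/\varepsilon\}$ candidates. Additional points, which never belong to a spanner, prevent the algorithm from skipping steps or testing several couriers together.

### 2.2 Clustered sets

In this section $\|\cdot\|$ denotes the $\ell_1$ norm of a vector, or the largest $\ell_1$ norm of a column of a matrix.

**Lemma 2.2.** *Suppose $S=S_1\cup\dots\cup S_d$, where $\|x-e_i\|\le1/8$ for all $x\in S_i$, and $e_i\in\operatorname{conv}(S_i)$. Then every $2$-spanner contains exactly one point of each $S_i$.*

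*Proof.* Let $I_0$ and $I_1$ index the clusters used zero times and once, respectively. Let $J_1$ index the columns of $X$ from clusters in $I_1$, and $J_2$ the other columns. The latter occupy at most $|J_2|/2$ clusters, so $|J_2|\le2|I_0|$.

Obtain $E$ from $X$ by subtracting from each column the unit vector of its cluster. Let $A$ consist of the columns of $X^{-1}$ indexed by $I_0$. Its entries have absolute value at most $2$, since $e_i\in\operatorname{conv}(S)$. In block notation, rows $I_1$ and $I_0$ of $XA$ give
$$(I+E_{11})A_1+E_{12}A_2=0,\qquad E_{01}A_1+E_{02}A_2=I.$$
Hence $ZA_2=I$, where $Z=E_{02}-E_{01}(I+E_{11})^{-1}E_{12}$ and $\|Z\|\le1/7$. Taking traces,
$$|I_0|\le\tfrac27|J_2|\le\tfrac47|I_0|.$$
Thus $I_0$ is empty. $\square$

### 2.3 Specification of the set

Put $\theta=10^{-7}$, $\sigma=1/200$, and
$$n=\Big\lceil3\log\frac d\varepsilon\Big\rceil,\quad G=\Big\lfloor\frac d{8n}\Big\rfloor,\quad T=\Big\lfloor\frac\theta{n^3\varepsilon}\Big\rfloor,\quad m=\Big\lfloor\min\Big\{\frac d2,\frac\theta{n^2\varepsilon}\Big\}\Big\rfloor.$$
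Let $L=GT$ and $\Delta=30n^2\varepsilon$. For large $d$, our hypotheses give $8n\le d$ and $n^3\varepsilon=O(1/\log d)$. Thus $G,m\ge1$ and $T\ge2$.

**Coordinates.** There are $G$ *blocks*. Block $g$ has one keeper coordinate, also denoted $g$, and $3n$ bit coordinates. The bits form two *data registers* and a *clock*, each of length $n$. Write $g(i)$ for the block of bit $i$. There are also $m$ courier coordinates. Every remaining coordinate $i$ has the cluster $\{e_i\}$.

Keepers and couriers are called *agents*. Set $\mu_j=1$ for a keeper and $\mu_j=m$ for a courier, and define
$$b_g=e_g+\frac1m\sum_{k\text{ a courier}}e_k.$$
The cluster of bit $i$ consists of the two points $e_i+\sigma s_ib_{g(i)}$, with $s_i=\pm1$.

**Contracts.** A *contract* for agent $j$ has a value $v\ge0$. For every bit $i$ it also has a weight $w_i\ge0$ and a pattern entry $z_i\in\{-1,0,1\}$. We identify the contract with the point
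$$(1+v)e_j-\mu_j\sum_iw_i\Big(b_{g(i)}+\frac{z_i}\sigma e_i\Big).\tag1$$

Choose words $u_1,\dots,u_L\in\{\pm1\}^n$ and couriers $k_0,\dots,k_{L-1}$ independently and uniformly at random. Let $R_t$ be the data register of block $\lceil t/T\rceil$ selected by the parity of $t$. Fix distinct codes $\langle0\rangle,\dots,\langle T\rangle\in\{\pm1\}^n$.

For each block $g$, writing $t=(g-1)T+\tau$, define the following contracts. The weights are per bit, and unlisted weights are zero.

| | $A_{g,\tau}$, for $0\le\tau\le T$ | $B_t$, for $0\le\tau<T$ |
|---|---|---|
| Agent | keeper $g$ | courier $k_t$ |
| Value | $(\tau+1)\Delta$ | $4n\varepsilon$ |
| Pattern on clock $g$ | $\langle\tau\rangle$, weight $10n\varepsilon$ | $\langle\tau\rangle$, weight $6n\varepsilon$ |
| *Key* pattern on $R_t$ | $u_t$, weight $2(T+1)\Delta$; none if $\tau=0$ | $u_t$, weight $6n\varepsilon$; none if $t=0$ |
| Pattern on $R_{t+1}$ | none | $u_{t+1}$, weight $\varepsilon$ |

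The cluster of agent $j$ contains $e_j$, its contracts from the table, and the following points.

- *Decoys.* Take any contract with a key that agent $j$ could have, under any outcome of the random choices, and change one entry of its key to $0$.
- *Screens.* If $j$ is a courier, include $0.99e_j\pm0.02e_i$ for every coordinate $i\ne j$.

Every contract, including every decoy, satisfies
$$v\le60\theta,\qquad\mu_j\sum_iw_i\le130\theta.\tag2$$
It therefore lies within distance $60\theta+202\cdot130\theta<0.01$ of $e_j$. Bit points lie within $0.01$ of their unit vectors, and screens within $0.03$.

### 2.4 Analysis of the spanners

Let $X$ be a $(1+\varepsilon)$-spanner. By Lemma 2.2, we may index its columns so that $x_j\in S_j$. We say that $j$ *holds* $x_j$. The bit columns determine signs $s_i$. A word $u_t$ is *present* if these signs spell $u_t$ on $R_t$.

**Claim 2.3.** *No screen is held. For every agent $j$, the number $q_j=y_j(e_j)$ lies in $[0.9,1.1]$. So does $p_{j,g}=\mu_jy_j(b_g)$, whenever $j$ is a courier or the keeper of block $g$.*

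*Proof.* Since $\|X-I\|\le0.03$, we have $\|X^{-1}-I\|<0.031$. This bounds $q_j$ and $p_{g,g}$. If courier $k$ held a screen, then
$$y_k(e_k)-1=0.01y_k(e_k)\mp0.02y_k(e_i)>0.009>\varepsilon,$$
which is impossible.

By (1) and (2), row $k$ of $X$ is now $(1+v)e_k^{\mathsf T}$ plus a row with entries of absolute value at most $\sigma/m$. Here $0\le v\le0.01$. Multiply this row by $X^{-1}b_g$, whose norm is at most $2.1$. We obtain
$$\big|(1+v)y_k(b_g)-1/m\big|\le2.1\sigma/m,$$
which bounds $p_{k,g}$. $\square$

Define the *gain* of a point $x$ in agent $j$'s cluster to be $y_j(x)-y_j(e_j)$. Since $y_j$ vanishes on the bit columns, $y_j(e_i)=-\sigma s_iy_j(b_{g(i)})$ for each bit $i$. The gain of contract (1) is therefore
$$q_jv-\sum_ip_{j,g(i)}w_i(1-z_is_i).\tag3$$
The spanner property says that no point in the cluster has gain more than $\varepsilon$ above that of the held point.

There is a corresponding condition for a bit $i$ in block $g$. Let $w^j,z^j$ describe the contract held by agent $j$, with $w^j=0$ if it holds $e_j$. Coordinate $i$ of the identity $b_g=\sum_ly_l(b_g)x_l$ gives
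$$\sigma y_i(b_g)=\sum_jp_{j,g}w_i^jz_i^j.$$
The other point of $S_i$ is $x_i-2\sigma s_ib_g$. Applying $y_i$ to it yields
$$-2s_i\sum_jp_{j,g}w_i^jz_i^j\le\varepsilon.\tag4$$
A keeper puts weight only on its own block, so Claim 2.3 covers every nonzero term in (3) and (4).

**Proposition 2.4.** *In every $(1+\varepsilon)$-spanner, $u_L$ is present.*

*Proof.* We proceed in five steps.

*Step 1: every held contract matches its key, and every held courier contract matches its clock.* A wrong or zero entry has $1-z_is_i\ge1$. By (3), such an entry would make the gain at most $(1.1-1.8)(T+1)\Delta$ for a keeper, or $(4.4-5.4)n\varepsilon$ for a courier. Both are below $-\varepsilon$, whereas $e_j$ has gain zero.

In particular, no decoy is held. Moreover, at most one held courier contract uses a given clock, since the contents of that clock determine its index $t$.

Let $\tau_g$ be the largest $\tau\in\{1,\dots,T\}$ for which $u_{(g-1)T+\tau}$ is present, or $0$ if there is none.

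*Step 2: keeper $g$ holds $A_{g,\tau_g}$.* This contract has gain at least $q_g(\tau_g+1)\Delta-22n^2\varepsilon$. Every other choice permitted by Step 1 has gain at most $q_g\tau_g\Delta$. The difference is at least $5n^2\varepsilon>\varepsilon$.

*Step 3: clock $g$ reads $\langle\tau_g\rangle$.* At a wrong bit, the left side of (4) would be at least $2(9-6.6)n\varepsilon>\varepsilon$.

*Step 4: every courier $k$ holds $e_k$.* Suppose $B_t$ is held and uses clock $g$. Then $t=(g-1)T+\tau_g$ and $\tau_g<T$, so $u_{t+1}$ is absent. Choose a bit of $R_{t+1}$ that disagrees with it.

No other held contract puts weight on this bit. Indeed, the keeper's key, if it has one, lies on the other data register. The only remaining candidate is $B_{gT}$, whose key $u_{gT}$ is absent. The left side of (4) is thus at least $1.8\varepsilon$, a contradiction.

*Step 5: every $\tau_g$ equals $T$.* Otherwise take the first $g$ with $\tau_g<T$, and put $t=(g-1)T+\tau_g$. Either $t=0$ or $u_t$ is present. The clock of $B_t$ matches as well, so its gain is at least $(3.6-2.2)n\varepsilon>\varepsilon$. This contradicts Step 4. $\square$

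### 2.5 Analysis of the queries

Call the contracts in the table that have keys *secret*, and call all other points *public*. The public points depend only on $u_1$ and $k_0$. Our oracle breaks ties in favor of public points, and then lexicographically.

A query $c$ *guesses* $u_t$ if $c_i(u_t)_i<0$ for every $i\in R_t$. It is *aimed* at courier $k$ if $|c_k|>|c_i|$ for every $i\ne k$.

**Claim 2.5.** *The oracle returns a secret contract only if the query guesses its key. It returns a secret contract $B_t$ only if the query is also aimed at $k_t$.*

*Proof.* If $c_iz_i\ge0$ at some key position, changing $z_i$ to zero gives a decoy whose value under $c$ is at least as large.

If $c$ is not aimed at $k$, some $i\ne k$ has $|c_i|=\|c\|_\infty$. One of the two corresponding screens has value at least $c_k+0.01\|c\|_\infty$. No contract of courier $k$ has a larger value. $\square$

*Proof of Theorem 2.1.* Consider a deterministic algorithm making $Q\le m(L-1)/20$ calls. Let $S^{(t)}$ consist of the public points, the keeper contracts with key index at most $t$, and $B_1,\dots,B_{t-1}$. This set is determined by $u_1,\dots,u_t$ and $k_0,\dots,k_{t-1}$.

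Simulate the oracle using a counter, initially $t=1$. On receiving a query, first increment the counter if $t<L$ and the query is aimed at $k_t$. Then answer from $S^{(t)}$, with the same tie-breaking rule.

By Claim 2.5, this answer is correct unless the query guesses a word whose index exceeds the counter before the query. In the simulation, those words are independent of the query. The real and simulated runs therefore differ with probability at most
$$QL2^{-n}\le\frac{d^3}{20\varepsilon^2}\,2^{-n}\le\frac1{20}.$$

Call the queries received while the counter equals $t$ *stage $t$*. Until this stage ends, its queries follow a sequence independent of $k_t$. Each is aimed at no more than one courier. Thus the stage is completed within $m/10$ queries with probability at most $1/10$.

For the counter to reach $L$, at least half of the $L-1$ stages must be completed that quickly. By Markov's inequality, this has probability at most $1/5$. If the counter stays below $L$, the simulated output is independent of $u_L$.

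Proposition 2.4 now bounds the success probability by $1/20+1/5+2^{-n}<2/3$. Finally,
$$mL=\Omega\left(\frac{\min\{d,1/\varepsilon\}}{n^2}\cdot\frac dn\cdot\frac1{n^3\varepsilon}\right),$$
which is the stated bound. $\square$

**Corollary 2.6.** *Computing exact spanners requires $2^{\Omega(d)}$ calls, even for finite sets with rational coordinates of $O(d)$ bits.*

*Proof.* Use the construction with $\varepsilon=2^{-\lfloor d/30\rfloor}$. $\square$

## 3 Zero-one strategy sets

### 3.1 Removing large numbers

The preceding construction uses coordinates of high precision, whereas combinatorial strategies are usually incidence vectors. The next lemma converts one kind of instance into the other.

**Lemma 3.1.** *Given $\Pi\in\mathbb Z^{d\times N}$, one can compute in polynomial time a dimension $D\ge N$ and a list $\Gamma\subseteq\{0,1\}^D$ with the following property. Let $Z\subseteq\{0,1\}^N$ be such that $\Pi Z$ spans $\mathbb R^d$, and pad its vectors with zeros. Then $Z\cup\Gamma$ spans $\mathbb R^D$. Each of its exact spanners consists of $\Gamma$ and $d$ points of $Z$ whose images form an exact spanner of $\Pi Z$.*

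*Proof.* We first construct a well-conditioned zero-one basis for the kernel of an extension of $\Pi$.

Every integer has an expansion in base $-2$ with digits $0,1$ and logarithmic length. Suppose $\ell\ge1$ digits suffice for all the numbers $-\Pi_{ij}$. Denote the original unit vectors by $f_1,\dots,f_N$. For each $i\le d$, add unit vectors $a_{i,0}$ and $a_{i,k},b_{i,k}$ for $1\le k\le\ell$. Extend $\Pi$ by
$$\Pi a_{i,0}=-e_i,\qquad\Pi a_{i,k}=\Pi b_{i,k}=(-2)^{k-1}e_i.$$
With the convention $b_{i,0}=0$, let $\Gamma_0$ consist of

- the vectors $a_{i,k}+b_{i,k}+a_{i,k+1}$ and $a_{i,k}+b_{i,k}+b_{i,k+1}$, for $i\le d$ and $0\le k<\ell$;
- for each $j$, the sum of $f_j$ and the vectors $a_{i,k}$ that encode $-\Pi f_j$ in base $-2$.

These $N+2d\ell$ vectors lie in the kernel, which has dimension $N+2d\ell$. We claim that
$$v=\sum_{\gamma\in\Gamma_0}c_\gamma\gamma\quad\Longrightarrow\quad\max_\gamma|c_\gamma|\le3(N+1)\|v\|_\infty.\tag5$$

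The coefficients of the second family are coordinates of $v$. Subtracting those terms leaves a vector with entries bounded by $R=(N+1)\|v\|_\infty$. Fix $i$, and let $\alpha_k,\beta_k$ be the coefficients in the first family. Put $\lambda_k=\alpha_k+\beta_k$ and $\lambda_\ell=0$. Then
$$|\lambda_0|\le R,\qquad|\alpha_{k-1}+\lambda_k|\le R,\qquad|\beta_{k-1}+\lambda_k|\le R.$$
Thus $|\lambda_{k-1}+2\lambda_k|\le2R$, and induction gives $|\lambda_k|\le2R$. Hence $|\alpha_k|,|\beta_k|\le3R$. This proves (5), and shows that $\Gamma_0$ is a basis of the kernel.

Next let $M=3N(N+1)+1$. For each $\gamma\in\Gamma_0$, add unit vectors $h_{\gamma,1},\dots,h_{\gamma,M}$, on which $\Pi$ is zero. Replace $\gamma$ by the $M+1$ vectors
$$\gamma+h_{\gamma,1},\ \dots,\ \gamma+h_{\gamma,M},\quad\sum_lh_{\gamma,l}.$$
Call the resulting list $\Gamma$. Since
$$\gamma=\frac1M\Big(\sum_l(\gamma+h_{\gamma,l})-\sum_lh_{\gamma,l}\Big),\tag6$$
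it spans the enlarged kernel. Counting dimensions shows that it is a basis of that kernel. In particular, $Z\cup\Gamma$ spans the whole space.

Suppose an exact spanner omits some $x\in\Gamma$. Expand $x$ in the spanner, and let $v$ be the part contributed by points of $Z$. There are at most $N$ such points, so $\|v\|_\infty\le N$. The vector $v$ lies in the kernel, and its coefficient on $x$ in the basis $\Gamma$ is $1$. But $v$ uses only the original coordinates, so (5) and (6) bound all its coefficients by $3N(N+1)/M<1$. This is a contradiction.

The spanner therefore contains $\Gamma$ and exactly $d$ points of $Z$. Applying $\Pi$ to the expansion of each point of $Z$ finishes the proof. $\square$

### 3.2 Application to the oracle problem

**Theorem 3.2.** *Computing exact spanners of subsets of $\{0,1\}^D$ requires $2^{D^{\Omega(1)}}$ oracle calls.*

*Proof.* Take the set $S$ of Section 2.3 with $\varepsilon=2^{-\lfloor d/30\rfloor}$, but with $m=1$. Reducing $m$ preserves (2), so Proposition 2.4 still holds. Multiply all points by $200/\varepsilon$ to make them integral.

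An oracle for an encoding of $S$ may be more informative than one for $S$, so we choose the encoding carefully. Split each point into its *key part* and a remainder. The key part consists of the terms of (1) involving $z_i$ at key positions, and is zero for points without keys. Encode the remainder in base $-2$.

For each data bit, reserve one pair of coordinates for keeper keys and another for courier keys. Encode a key entry $+1$ as $(1,0)$ and $-1$ as $(0,1)$. Give each decoy two codewords, with its zero entry encoded as $(0,0)$ and as $(1,1)$. Unused pairs are $(0,0)$.

Key weights depend only on the kind of agent. Hence a fixed integer matrix $\Pi$ of polynomial size maps the set $Z$ of codewords onto the scaled set $S$. It sends the two coordinates of each pair to opposite vectors. Apply Lemma 3.1, and regard $\Gamma$ and the codewords of public points as public. Every exact spanner of $Z\cup\Gamma$ determines $u_L$.

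A secret contract has the same remainder as its decoys. Its codeword can beat all of theirs only if, in every key pair, the query is positive on the coordinate containing $1$ and negative on the other. A fixed query thus guesses at most two possible values of each $u_t$, one for each kind of agent.

Repeat the simulation of Section 2.5, now incrementing the counter at every query. With $Q\le(L-1)/20$ calls, the counter stays below $L$. The success probability is at most $(2QL+1)2^{-n}<2/3$.

Here $L=2^{\Omega(d)}$ and $D=d^{O(1)}$. Other dimensions are obtained by adjoining unit vectors in new coordinates. $\square$

### 3.3 Application to explicit sets

The class PLS [12] consists of local search problems in which an initial solution, the objective, and an improving neighbor (if one exists) are computable in polynomial time. We use the following theorem of [16]: given nonnegative integer edge weights in binary, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.

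**Theorem 3.3.** *Finding an exact spanner of an explicit list of zero-one vectors is PLS-complete.*

*Proof.* Exact spanners are the local maxima of $|\det X|$ over bases under single exchanges. The problem is therefore in PLS.

Given weights $w_{ij}$ on $d$ vertices, let $\omega=\max\{1,\max w_{ij}\}$ and $\delta=1/(8d^3\omega^3)$. Define a matrix $W$ with zero diagonal by $W_{ij}=w_{ij}$ and $W_{ji}=1$ for $i<j$. Consider the $2d$ points $e_j\pm\delta We_j$.

By Lemma 2.2, each exact spanner has the form $X_s=I+\delta W\operatorname{diag}(s)$ for some $s\in\{\pm1\}^d$. All these matrices have positive determinant. Expansion in principal minors gives
$$\det X_s=1-\delta^2\sum_{i<j}w_{ij}s_is_j+r(s),\qquad|r(s)|\le\sum_{k\ge3}(d\omega\delta)^k\le\frac{\delta^2}4.$$
A move that improves the cut defined by $s$ decreases $\sum_{i<j}w_{ij}s_is_j$ by at least $2$. It therefore increases the determinant, so every exact spanner gives a locally maximum cut.

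Finally, multiply the $2d$ points by $1/\delta$ and make them the columns of $\Pi$. Apply Lemma 3.1 with $Z$ the set of unit vectors in $\mathbb R^{2d}$. $\square$

## 4 Convex strategy sets

### 4.1 Overview of construction

Taking a convex hull can create new spanners. For example, a Hadamard matrix divided by $d$ is an exact spanner of $\operatorname{conv}\{\pm e_i\}$, although it uses no vertex. Convex sets therefore need a separate argument.

**Theorem 4.1.** *Fix $d\ge3$, and let $\varepsilon$ be sufficiently small. Consider the origin-symmetric polytopes with vertices in $\varepsilon\mathbb Z^d$ that lie between the Euclidean balls of radii $1/2$ and $2$. Finding $(1+\varepsilon)$-spanners of these polytopes requires $\Omega(\varepsilon^{-1/100})$ calls. In particular, for $\varepsilon=2^{-\ell}$, finding exact spanners requires $2^{\Omega(\ell)}$ calls.*

We perturb the ball by a smooth even function $f$ on the sphere. Spanners then correspond to approximate critical points of
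$$F(U)=\sum_{i=1}^df(u_i)$$
on the orthogonal group, whose elements $U=(u_1,\dots,u_d)$ we call *frames*. We start from a function with finitely many critical frames, and push each of them along a hidden tube.

Throughout this section, $|\cdot|$ is the Euclidean norm and implied constants may depend on $d$. Set
$$N=\lfloor\varepsilon^{-1/100}\rfloor,\qquad\delta=N^{-25}.$$

### 4.2 From functions to polytopes

Suppose $\|f\|_{C^1}=O(1)$ and $\|f\|_{C^2}=O(N^6)$. Extend $f$ to $\mathbb R^d$ homogeneously of degree two, and define
$$H(x)=\tfrac12|x|^2+\delta f(x),\qquad K=\{H\le\tfrac12\},\qquad P_f=\operatorname{conv}(K\cap\varepsilon\mathbb Z^d).$$
For large $N$, the function $H$ is convex and has a $2$-Lipschitz gradient. The body $K$ lies between balls of radii $1\pm O(\delta)$. Also $(1-2\sqrt d\,\varepsilon)K\subseteq P_f$, since the grid cell of any point of this smaller body lies in $K$.

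Our oracle returns the lexicographically first maximizer in $K\cap\varepsilon\mathbb Z^d$. It returns $0$ on the zero query.

**Lemma 4.2.**

*(a) The answer to a unit query $c$ depends only on the restriction of $f$ to the cap of radius $N^{-12}$ about $c$.*

*(b) Every $(1+\varepsilon)$-spanner of $P_f$ lies within $O(\delta)$ of a frame $U$ with $|\nabla F(U)|=O(N^{-19})$.*

*Proof.* A maximizer satisfies $c\cdot x\ge1-O(\delta)$ and $|x|\le1+O(\delta)$. Its direction is thus within $O(\sqrt\delta)$ of $c$, which proves (a).

For (b), we have $y_i\cdot x\le1+O(\varepsilon)$ on $K$. By homogeneity, $y_i\cdot x\le(1+O(\varepsilon))\sqrt{2H(x)}$ everywhere. Consequently
$$H(x)-y_i\cdot x\ge-\tfrac12-O(\varepsilon)\quad\text{for all }x,\qquad H(x_i)-y_i\cdot x_i\le-\tfrac12.$$
A gradient step from $x_i$ can decrease this function by only $O(\varepsilon)$, so $|\nabla H(x_i)-y_i|=O(\sqrt\varepsilon)$. Writing $\nabla f(X)$ for the matrix with columns $\nabla f(x_i)$, we obtain
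$$X^{\mathsf T}X+\delta X^{\mathsf T}\nabla f(X)=I+O(\sqrt\varepsilon).$$

It follows that $X=U+O(\delta)$ for a frame $U$, and that the skew-symmetric part of $X^{\mathsf T}\nabla f(X)$ is $O(\sqrt\varepsilon/\delta)=O(N^{-25})$. Replacing $X$ by $U$ changes it by $O(\delta N^6)$. The skew-symmetric part of $U^{\mathsf T}\nabla f(U)$ equals $U^{\mathsf T}\nabla F(U)$, which proves (b). $\square$

### 4.3 Specification of the initial function

**Lemma 4.3.** *There is a smooth even function $f_0$ whose associated function $F_0$ has these properties.*

1. *Its critical frames are nondegenerate, and hence finite in number.*
2. *Two critical frames that share a column up to sign agree up to order and signs.*
3. *At each critical frame, its Hessian is nondegenerate on the rotations fixing the first column.*

*Proof.* Consider homogeneous polynomials of degree $4d$. Their tangential gradients can be prescribed arbitrarily at up to $2d$ pairwise nonparallel unit vectors $v_a$. Indeed, for $h\perp v_a$, take
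$$(x\cdot v_a)(x\cdot h)\prod_{b\ne a}\big(|x|^2-(x\cdot v_b)^2\big),$$
multiplied by a suitable power of $|x|^2$. Its gradient is a positive multiple of $h$ at $v_a$, and zero at every other $v_b$.

We use the parametric transversality theorem [9] in the following form. If a smooth system of equations on a manifold has surjective derivative in its parameters, then for almost every parameter its solutions are all regular. In particular, it then has no solutions if the number of equations exceeds the dimension.

A frame is critical exactly when
$$u_i\cdot\nabla f(u_j)-u_j\cdot\nabla f(u_i)=0\qquad(i<j).\tag7$$
By the interpolation property, these are independent linear conditions on $f$. Thus almost every polynomial has property 1.

For $1\le k\le d-2$, consider pairs of frames $(U,U')$ with the same first $k$ columns and no other parallel columns. They form a manifold of dimension $\binom d2+\binom{d-k}2$. Impose (7) on $U$, and impose the equations with $j>k$ on $U'$.

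These conditions on $f$ are again independent, because each equation in the second group has its own free quantity $u_i'\cdot\nabla f(u_j')$. Their number exceeds the dimension by $k(d-k)$. Since frames sharing $d-1$ columns also share the last up to sign, almost every polynomial has property 2.

Fix a polynomial with both properties. Add $t$ times a smooth even function that equals $1-(u\cdot v)^2$ near each column $v$ of a critical frame. The old critical frames stay critical. For small $t$ they remain nondegenerate, and no new ones appear. Each Hessian changes by $t$ times a positive definite form, so property 3 holds for all but finitely many $t$. $\square$

Fix $f_0$, and choose one critical frame from each class under order and signs. Near each representative, choose coordinates $(w,z)$ centered at that frame, where $w\in\mathbb R^{d-1}$ parametrizes the first column.

By property 3, the equation $\partial_zF_0=0$ has a smooth local solution $z(w)$, and $|z-z(w)|=O(|\partial_zF_0(w,z)|)$. Put $\phi(w)=F_0(w,z(w))$. Its Hessian at zero is a Schur complement of the Hessian of $F_0$, and so is invertible. Also $\nabla\phi(w)=\partial_wF_0(w,z(w))$. On a fixed neighborhood we therefore have
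$$|\nabla\phi(w)|=\Theta(|w|),\qquad|\nabla(\phi+g)(w)|=O\big(|\nabla(F_0+g)(w,z)|\big)\tag8$$
for every smooth function $g$ of $w$ alone. The constants do not depend on $g$.

### 4.4 Specification of the hidden tube

Write points of $\mathbb R^{d-1}$ as $(a,b)\in\mathbb R\times\mathbb R^{d-2}$, and fix a unit vector $e\in\mathbb R^{d-2}$. Fix smooth nonnegative functions as follows.

- $\chi$ is supported in $[-1,1]$, and its integer translates sum to one.
- $\zeta$ is supported in $[-1,2]$, with $\zeta(1)=1$ and $\zeta'\le3/4$.
- $\psi\le1$ is supported in the unit ball of $\mathbb R^{d-2}$, with $\psi(0)=1$.

Draw $\xi_1,\dots,\xi_{3N}$ independently and uniformly from $[0,1]$. Define
$$p(a)=\sum_j\xi_j\chi(Na-j)e,\qquad\Sigma(a,b)=(a,b-p(a)),$$
$$\Phi_0(a,b)=\big(a-\zeta(a)\psi(Nb),\,b\big),\qquad\Phi=\Sigma^{-1}\circ\Phi_0\circ\Sigma.$$
The map $\Phi$ is a diffeomorphism that never increases $a$. It sends $(1,\xi_Ne)$ to the origin, and is the identity outside the tube
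$$\{-1\le a\le2,\ |b-p(a)|\le1/N\}.$$
Each of its three factors, and their inverses, has first derivatives $O(N)$ and second derivatives $O(N^2)$. Hence $D\Phi$ and $D\Phi^{-1}$ are $O(N^3)$, and $D^2\Phi=O(N^6)$.

Put $\lambda=N^{-4}$. In the chart of each representative, define
$$g(w)=\phi\big(\lambda\Phi(w/\lambda)\big)-\phi(w).$$
On its support, both arguments of $\phi$ are $O(\lambda)$. The chain rule and (8) give $\|g\|_{C^1}=O(1/N)$ and $\|g\|_{C^2}=O(N^6)$.

Obtain $f$ by adding these functions, and their antipodal copies, to $f_0$. We use the same $\xi_j$ in every chart. For large $N$, the modifications lie in disjoint caps of radius $O(\lambda)$ with fixed centers.

### 4.5 Analysis of the construction

**Claim 4.4.** *From a $(1+\varepsilon)$-spanner of $P_f$ one can form, without oracle calls, a list of $O(1)$ numbers of which one is within $1/N$ of $\xi_N$.*

*Proof.* Let $U$ be the frame from Lemma 4.2(b). Since $\|f-f_0\|_{C^1}=O(1/N)$, we have $|\nabla F_0(U)|=O(1/N)$. After reordering and changing signs, $U$ is thus within $o(1)$ of a representative.

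By property 2, only its first column can meet a modified cap. Therefore $F=F_0+g$ near $U$. Lemma 4.2(b), (8), and the bound on $D\Phi^{-1}$ give, successively,
$$|\nabla(\phi+g)(w)|=O(N^{-19}),\qquad|\lambda\Phi(w/\lambda)|=O(N^{-16}),\qquad|w/\lambda-(1,\xi_Ne)|=O(N^{-9}).$$
The spanner is within $O(\delta)$ of $U$. It suffices to list the $e$-coordinate of $w/\lambda$ for each vector $\pm x_i/|x_i|$, in each chart containing it. $\square$

*Proof of Theorem 4.1.* Consider a deterministic algorithm making $Q\le N/100$ calls. We simulate its $q$-th answer using only $\xi_1,\dots,\xi_{3q}$.

In the rescaled coordinates $w/\lambda$, every possible tube lies in the fixed region $[-1,2]\times\{|b|\le2\}$. The cap in Lemma 4.2(a) meets at most one of these regions, counting antipodal copies. If it meets none, answer as for $f_0$. Otherwise choose a point $(a,b)$ in the intersection. The rescaled cap has diameter $O(N^{-8})$, and there are two cases.

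- If $a\le(3q-1)/N$, the first coordinate is at most $3q/N$ throughout the cap. Since $\Phi$ never increases that coordinate, $\xi_1,\dots,\xi_{3q}$ determine the true answer. Give that answer.

- If $a>(3q-1)/N$, answer as for $f_0$. This is correct unless the cap meets the tube, which requires $|b-p(a)|\le2/N$. The simulated query depends only on $\xi_1,\dots,\xi_{3q-3}$. Some $\xi_j$ with $j\ge3q-1$ has coefficient at least $1/2$ in $p(a)$. Thus the answer is wrong with probability at most $8/N$.

The real and simulated runs differ with probability at most $8Q/N\le0.08$. The simulated output is independent of $\xi_N$, because $3Q<N$. By Claim 4.4, the success probability is at most $0.08+O(1/N)<2/3$. $\square$
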